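\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Con}{\mathit{Consensus}}
\newcommand{\ALL}{\mathit{ALL}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Anc}{\mathit{Anc}}
\newcommand{\triples}{\mathit{triples}}

\title{The Largest Consensus Closure of a Sum of $m$ Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the exact maximum number of products that consensus without absorption can generate from $m$ products, when the number of variables is unrestricted. Equivalently, this is the maximum size of the resolution closure of $m$ clauses. It is $\Theta(m!\,\beta^m)$ with $\beta=(1+\sqrt3)/2$, and for $m\ge3$ we identify all extremal formulas. We also show that the covering tables of Feit's partition of the primes, pruned as that algorithm prescribes, can have size factorial in the number of primes.
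\end{abstract}

\maketitle

\section{Introduction}

A logic (Boolean) function is often given as a sum-of-products. As in Feit's paper \cite{Feit}, we write $*$ for AND, $+$ for OR, and $x'$ for NOT $x$. The variables and negated variables in a product are its \emph{factors}. A product $X$ is an \emph{implicant} of $f$, written $X\le f$, if $f=1$ whenever $X=1$. A \emph{prime} is an implicant with a minimal set of factors. We say that $X$ \emph{absorbs} $Z$ if every factor of $X$ is a factor of $Z$.

A \emph{reversal variable} of two products is a variable that is negated in one and unnegated in the other. If $U$ and $V$ have exactly one reversal variable, their \emph{consensus} $U\circ V$ is the product of all of their factors on the other variables.

\begin{definition}
The \emph{consensus closure} $\Con(X_1,\dots,X_m)$ is the smallest set of products that contains $X_1,\dots,X_m$ and is closed under $\circ$. The consensus closure of the complete set of primes of $f$ is called $\ALL(f)$.
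\end{definition}

Absorbed products stay in the closure. For example, let
\begin{equation}\label{example}
f=X_1+X_2+X_3=d_1*x*y~+~d_2*x'*z~+~d_3*y'*z'.
\end{equation}
This function has six primes, namely the $X_i$ and the $X_i\circ X_j$. The set $\ALL(f)$ has six more members. One of them is $(X_1\circ X_2)\circ(X_1\circ X_3)=d_1*d_2*d_3*x*y$, which is absorbed by $X_1$.

Feit \cite{Feit} splits the search for a minimum-cost sum of primes into independent subproblems. The algorithm records the consensus relationships within $\ALL(f)$ in a table $\triples(f)$, prunes the table, and returns a list of \emph{Independent Ancestor Sets}, each with its own covering table. Its stated running time is $M\log_2(M)\,K$, where $K$ is the number of products and $M$ is the number of rows. To indicate the size of the data, Feit quotes the sharp bound $2^m-1$ on the number of primes of a sum of $m$ products \cite{MS}. That bound does not control $K$ or $M$, so a question remains.

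\begin{quote}
\emph{If $f$ is a sum of $m$ products, in any number of variables, how large can $\ALL(f)$ be? How much of it can survive the pruning?}
\end{quote}

To state the answers, let
\begin{equation}\label{kappa}
c_k=k!\sum_{j=1}^{\lfloor k/2\rfloor}\binom{k-j}{j}2^{-j},
\qquad
\kappa(m)=m+\sum_{k=2}^m\binom mk c_k .
\end{equation}
The first values of $\kappa$ are $1,\ 3,\ 12,\ 76,\ 615,\ 5721$, and
\begin{equation}\label{growth}
\kappa(m)\sim\frac{\beta e^{1/\beta}}{\sqrt3}\;m!\,\beta^m,
\qquad \beta=\frac{1+\sqrt3}{2}=1.366\ldots
\end{equation}
This paper proves the following.

\begin{enumerate}
\item The consensus closure of $m$ products has at most $\kappa(m)$ members. For every $m$ there is a sum $f$ of $m$ products with $|\ALL(f)|=\kappa(m)$. For $m\ge3$, we describe every list of $m$ products whose closure attains the bound (Theorem \ref{ClosureThm}).

\item For every $p\ge15$ there is a function with exactly $p$ primes for which Feit's algorithm returns an Independent Ancestor Set with at least $c_{p-12}$ products, and a table with at least as many rows. The number of products is within a factor $O(p^{12})$ of the most possible, although the set contains at most $11$ primes (Theorem \ref{TableThm}).

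\item If each of the $m$ products has at most $w$ factors, where $5\le w\le m$, the largest closure has size between $(w/12)^m$ and $(4ew)^m$ (Theorem \ref{ShortThm}).
\end{enumerate}

A minimum-cost sum can be found from the list of $p$ primes by exhaustive search, in time $4^p$ times a polynomial in the input size. By the second result, writing down the tables of \cite{Feit} can therefore take longer than solving the minimization problem by brute force. The partition can be computed in time single exponential in $p$ only by a method that avoids listing these tables.

The main tool is a description of derived products by \emph{ordered partitions}. The usual proof of the bound $2^m-1$ names each prime by a subset of the given products. Theorem \ref{OrderedThm}, the Ordered Partition Theorem, names each member of the closure by a sequence of disjoint subsets. A weighting argument then shows that subsets of size three or more never increase the total number of names. An example based on tournaments realizes all of the remaining names.

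The closest earlier results concern primes. Chandra and Markowsky \cite{CM} proved the exponential upper bound, McMullen and Shearer \cite{MS} gave functions with $2^m-1$ primes, and Sloan, Sz\"or\'enyi and Tur\'an \cite{SST} found all extremal formulas. The first result above is the counterpart of these theorems for the whole closure. In the language of clauses, that closure is the resolution closure without weakening or tautologies. It is a basic object in the work on minimization by Boros, \v{C}epek, Kogan and Ku\v{c}era \cite{BCKK} and by Liberatore \cite{Lib}. We know of no earlier determination of its maximum size in terms of $m$, even up to a constant factor in the exponent.

Several ingredients are borrowed. Lemma \ref{Restriction} is a form of the known relationship between autarkies and resolution \cite{Kul}. A single block of one of our partitions is essentially a minimal premise set, and giving each product a private variable is known as doping; see \cite{GK,SST}. The tournament products are the negations of the clauses of the ordering principle \cite{Kri} that forbid a first element. Ordered partitions with blocks of size at most two correspond to Boolean intervals in the weak order on permutations, and are counted in \cite{EHKM}.

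\section{Consensus Closures and Supports}

We allow the empty product, which equals $1$, and we allow repetitions in a list of products. Two classical theorems are used. For the first see \cite{Brown}, and for the second see \cite{AL}.

\begin{theorem}[Blake, Quine]\label{Blake}
Let $f=X_1+\dots+X_m$.
\begin{enumerate}
\item $\Con(X_1,\dots,X_m)$ consists of implicants of $f$ and contains every prime of $f$.
\item If no $X_i$ absorbs another, and every consensus $X_i\circ X_j$ is absorbed by some $X_h$, then $X_1,\dots,X_m$ is the complete set of primes of $f$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Tarsi's Lemma]
If a sum of $b$ products is identically $1$, and this fails when any one summand is omitted, then the products involve at most $b-1$ variables.
\end{theorem}

A variable of $X_i$ is \emph{private} if it occurs in no other product of the list.

\begin{lemma}\label{AllLemma}
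If $f=X_1+\dots+X_m$, then $\ALL(f)\subseteq\Con(X_1,\dots,X_m)$. Equality holds if every $X_i$ has a private variable.
\end{lemma}

\begin{proof}
The inclusion follows from Theorem \ref{Blake}(1). Suppose that every product has a private variable, and fix $i$. Make each $X_j$ with $j\ne i$ false by assigning one of its private variables. This turns $f$ into $X_i$, so no proper subproduct of $X_i$ is an implicant of $f$. Thus every $X_i$ is a prime, which gives the reverse inclusion.
\end{proof}

Fix a list $X_1,\dots,X_m$. Let $\Var(Z)$ be the set of variables of a product $Z$. For a set $S$ of indices, let $\Var(S)=\bigcup_{i\in S}\Var(X_i)$. For a set $W$ of variables, let $Z^W$ be the product of the factors of $Z$ whose variables lie in $W$.

\begin{definition}
The product $X_i$ has \emph{support} $\{i\}$. If $U$ and $V$ have supports $S_1$ and $S_2$, and $U\circ V$ exists, then $U\circ V$ has support $S_1\cup S_2$.
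\end{definition}

Every member of the closure has at least one support, and it may have several. If $Z$ has support $S$, then $\Var(Z)\subseteq\Var(S)$. The only product with support $\{i\}$ is $X_i$.

\section{Ordered Partitions}

\subsection{The Restriction Lemma}
An assignment that satisfies a derived product must satisfy one of the products used to derive it. We need a version of this fact for every set of variables.

\begin{definition}
An assignment \emph{fits} $S$ if, for every nonempty $W\subseteq\Var(S)$, it satisfies a nonempty product $X_i^W$ with $i\in S$.
\end{definition}

\begin{lemma}[Restriction Lemma]\label{Restriction}
If $Z$ has support $S$, then every assignment that satisfies $Z$ fits $S$.
\end{lemma}

\begin{proof}
Use induction on the derivation. The claim is clear for $Z=X_i$ and $S=\{i\}$. Let $Z=U\circ V$ with reversal variable $x$, where $U$ and $V$ have supports $S_1$ and $S_2$ and $S=S_1\cup S_2$. Take an assignment that satisfies $Z$, and a nonempty $W\subseteq\Var(S)$.

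Suppose that $x\in W$. The assignment satisfies one of $U$ and $V$, say $U$. The set $W\cap\Var(S_1)$ contains $x$, and the induction hypothesis applied to this set gives the required index.

Suppose that $x\notin W$. The set $W$ meets one of $\Var(S_1)$ and $\Var(S_2)$, say the first. Reset $x$ so that $U$ is satisfied. This changes nothing on $W$, and the induction hypothesis again applies to $W\cap\Var(S_1)$.
\end{proof}

\subsection{Statement and Proof of the Ordered Partition Theorem}
An \emph{ordered partition} $\pi=B_1|\dots|B_r$ of $S$ is a sequence of disjoint nonempty \emph{blocks} whose union is $S$. A block of size two is a \emph{pair}, and inside a partition we write $ij$ for $\{i,j\}$.

\begin{definition}
Each variable $x\in\Var(S)$ \emph{belongs} to the first block $B$ of $\pi$ with $x\in\Var(B)$. It is a \emph{mixed variable} of $B$ if it occurs with both signs among the $X_i$, $i\in B$. Otherwise it occurs there as a single factor, $x$ or $x'$. The product of all these single factors is denoted by $\langle\pi\rangle$.
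\end{definition}

\begin{definition}
An ordered partition is \emph{admissible} if every block of size $b\ge2$ has at least one and at most $b-1$ mixed variables.
\end{definition}

In example \eqref{example}, take $\pi=1|23$. The variables $d_1,x,y$ belong to the first block and $d_2,d_3,z$ to the second. Only $z$ is mixed. So $\pi$ is admissible, and $\langle\pi\rangle=d_1*d_2*d_3*x*y$.

A block of size one has no mixed variables. Note also that the mixed variables of a block depend only on that block and on the \emph{union} of the blocks before it.

\begin{theorem}[Ordered Partition Theorem]\label{OrderedThm}
Suppose that $\Var(Z)\subseteq\Var(S)$ and that every assignment satisfying $Z$ fits $S$. Then $Z=\langle\pi\rangle$ for an admissible partition $\pi$ of $S$. In particular this holds if $Z$ has support $S$. In that case, if $|S|\ge2$, then $\pi$ has a block of size at least two.
\end{theorem}

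\begin{proof}
We choose the blocks from left to right. Let $W$ be the set of variables of $\Var(S)$ that do not belong to a block already chosen. If $W$ is empty, append any unused indices as blocks of size one, and stop.

Otherwise let $I$ be the set of $i\in S$ for which $X_i^W$ is nonempty. No index of $I$ has been used. An assignment that satisfies $Z^W$ can be changed outside $W$ so as to satisfy $Z$, and it then fits $S$. Hence $Z^W\le\sum_{i\in I}X_i^W$. Take as the next block a minimal subset $B\subseteq I$ with
\[
Z^W\le\sum_{i\in B}X_i^W .
\]
The set $B$ is nonempty. By minimality, none of these summands has a reversal variable with $Z$. So each variable of $Z$ that belongs to $B$ is unmixed, and has the same sign in $B$ as in $Z$.

Let $U_i$ be $X_i^W$ with the factors of $Z$ deleted. Then $\sum_{i\in B}U_i=1$, and no summand can be omitted. Every variable of this sum occurs with both signs, since otherwise we could make its factor false and omit the summands that contain it. Therefore the variables of the $U_i$ are exactly the mixed variables of $B$. They are also exactly the variables that belong to $B$ and are missing from $Z$. By Tarsi's Lemma there are at most $|B|-1$ of them. If $|B|\ge2$ there is at least one, since otherwise every $U_i$ would equal $1$.

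The resulting $\pi$ is thus admissible, and $\langle\pi\rangle$ agrees with $Z$ on every variable. If $Z$ has support $S$, the Restriction Lemma supplies the hypothesis. If also $|S|\ge2$, then the reversal variable of the last step of the derivation is in $\Var(S)$ but not in $Z$. It is therefore mixed, and its block has size at least two.
\end{proof}

\subsection{Counting the Admissible Partitions}\label{CountSection}

\begin{definition}
An ordered partition is \emph{narrow} if all of its blocks have size one or two.
\end{definition}

A $k$-element set has $k!\binom{k-j}{j}2^{-j}$ narrow partitions with $j$ pairs. Thus $c_k$ counts the narrow partitions with at least one pair, and there are $k!+c_k$ narrow partitions in all.

Admissible partitions need not be narrow. However, a large admissible block has too few mixed variables to supply one for each of its pairs. This makes some narrow partitions inadmissible, and we charge the large block to them.

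Given an admissible partition $\pi$, form a random narrow \emph{refinement} of it as follows. Blocks of size one or two are left alone. In a block $B$ of size $b\ge3$, call $\{i,j\}\subset B$ \emph{linked} if some mixed variable of $B$ occurs in no product of $B$ other than $X_i$ and $X_j$. Each mixed variable links at most one pair. The number of unlinked pairs is therefore at least
\[
\binom b2-(b-1)=\binom{b-1}{2}\ge1 .
\]
Independently for each such block, do the following.
\begin{enumerate}
\item Choose an unlinked pair uniformly at random, and put it last.
\item If $b=3$, put the remaining index before it.
\item If $b\ge4$, arrange the remaining indices before it as $b-4$ blocks of size one followed by a pair. Choose uniformly among the $(b-2)!/2$ such arrangements.
\end{enumerate}
For $b\ge4$ there are at least three unlinked pairs, so each outcome for the block has probability at most $q_b=\frac{2}{3\,(b-2)!}$. Note that
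\begin{equation}\label{qsum}
\sum_{b\ge4}q_b=\tfrac23(e-2)<1 .
\end{equation}

Call a block of a narrow partition \emph{idle} if it is a pair with no mixed variable. The pair chosen in step (1) is idle in the refinement, because any mixed variable it had would link it in $B$. A pair that was already a block of $\pi$ is not idle in the refinement, because the union of the blocks before it has not changed.

\begin{definition}
The \emph{load} of a narrow partition $\omega$ of a set $S$ is
\[
\lambda(\omega)=\sum_{\pi}\Pr[\text{the refinement of $\pi$ is $\omega$}],
\]
where $\pi$ ranges over the admissible partitions of $S$. The empty partition has load $1$.
\end{definition}

\begin{lemma}[Load Lemma]\label{Load}
Every narrow partition has load at most $1$.
\end{lemma}

\begin{proof}
Use induction on $|S|$. Group the partitions $\pi$ that can be refined to $\omega$ by the size $b$ of their last block. Given $b$, that block is determined: it consists of the last $b$ indices of $\omega$. The preceding blocks of $\pi$ form an admissible partition, which is refined independently and by the same rule. By induction, the group contributes at most the probability that its last block is refined to the end of $\omega$. This is at most $1$, and it is at most $q_b$ if $b\ge4$.

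If the last block of $\omega$ is not idle, then it must be the last block of $\pi$, so there is only one group. If it is idle, then $b\ge3$, and there are three cases. If no block precedes it, the load is $0$. If the preceding block has size one, then $b=3$, and again there is only one group. If the preceding block is a pair, then $b\ge4$, and \eqref{qsum} applies.
\end{proof}

\begin{corollary}\label{Upper}
$|\Con(X_1,\dots,X_m)|\le\kappa(m)$. If equality holds, then
\begin{enumerate}
\item every narrow partition of a set of two or more indices has load $1$;
\item distinct admissible partitions $\pi$ that have a block of size at least two give distinct products $\langle\pi\rangle$, whether or not they partition the same set.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $|S|=k\ge2$. The number of admissible partitions of $S$ is $\sum_\omega\lambda(\omega)$, which is at most $k!+c_k$. All $k!$ partitions into blocks of size one are admissible. So at most $c_k$ admissible partitions of $S$ have a larger block. By the Ordered Partition Theorem, these account for all products with support $S$. Summing over $S$ and adding the $m$ products $X_i$ gives $\kappa(m)$. If (1) or (2) failed, this count would be strict.
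\end{proof}

\section{Tournament Products}

\subsection{Deriving the Narrow Partitions}
Take a variable $x_{ij}$ for each $1\le i<j\le m$, and put $x_{ji}=x_{ij}'$. An assignment is a tournament, in which $x_{ij}$ says that $i$ beats $j$. Let
\[
G_i=\prod_{j\ne i}x_{ij},
\]
which says that $i$ beats everyone. For a narrow partition $\omega$ of $S\subseteq\{1,\dots,m\}$, let $G(\omega)$ be the product of all $x_{ij}$ such that $i\in S$, and $j$ is either in a later block than $i$ or outside $S$. Thus $G(i)=G_i$.

In the following identities, $\sigma$ and $\tau$ are sequences of blocks, possibly empty.
\begin{align}
G(\sigma|i|j|\tau)\circ G(\sigma|j|i|\tau)&=G(\sigma|ij|\tau),\label{merge}\\
G(\sigma|i|jh|\tau)\circ G(\sigma|j|ih|\tau)&=G(\sigma|ij|h|\tau),\label{left}\\
G(\sigma|hi|j|\tau)\circ G(\sigma|hj|i|\tau)&=G(\sigma|h|ij|\tau),\label{right}\\
G(\sigma|hi)\circ G(\sigma|hj)&=G(\sigma|h|ij).\label{grow}
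\end{align}
The reversal variable is $x_{ij}$ in each case. In \eqref{merge} the operands differ only in that variable. On the three variables among $h,i,j$, identity \eqref{left} reads
\[
(x_{ij}*x_{ih})\circ(x_{ji}*x_{jh})=x_{ih}*x_{jh},
\]
while \eqref{right} and \eqref{grow} read
\[
(x_{hj}*x_{ij})\circ(x_{hi}*x_{ji})=x_{hi}*x_{hj}.
\]
In \eqref{left} and \eqref{right}, all other factors are common to the two operands and the result. The same is true in \eqref{grow}, except that for each index $l$ outside $\sigma,h,i,j$, the first operand supplies $x_{il}$ and the second supplies $x_{jl}$.

\begin{definition}
A \emph{tournament list} is a list $X_i=G_i*D_i$, $i=1,\dots,m$, in which the $D_i$ are products in variables other than the $x_{ij}$, and no two $D_i$ have a reversal variable.
\end{definition}

\begin{lemma}[Tournament Lemma]\label{Tournament}
If $\omega$ is a narrow partition of $S$ with at least one pair, then the consensus closure of a tournament list contains $G(\omega)*\prod_{i\in S}D_i$.
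\end{lemma}

\begin{proof}
In each identity above, the index set on the right is the union of those on the left. The factors $D_i$ simply accumulate, so it suffices to derive $G(\omega)$ from the $G_i$ by these identities.

Start with $G(ij)=G_i\circ G_j$. By \eqref{grow} and induction on the length of $\sigma$, we obtain every $G(\sigma|ij)$ in which $\sigma$ consists of blocks of size one. By \eqref{left} and induction on the number of blocks after the pair, we obtain every $G(\omega)$ with exactly one pair. By \eqref{merge} and induction on the number of pairs, we obtain the rest.
\end{proof}

\begin{corollary}\label{Lower}
If every product in a tournament list has a private variable, then its consensus closure has exactly $\kappa(m)$ members.
\end{corollary}

\begin{proof}
The private variables of $G(\omega)*\prod_{i\in S}D_i$ reveal $S$. For $i,j\in S$, the sign or absence of $x_{ij}$ reveals whether $i$ is before $j$, after $j$, or in the same block. So these products are distinct from each other and from the $X_i$. This gives $\kappa(m)$ members, and by Corollary \ref{Upper} there are no more.
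\end{proof}

\subsection{The Case of Equality}

\begin{lemma}\label{Equality}
Suppose that $m\ge3$ and $|\Con(X_1,\dots,X_m)|=\kappa(m)$. Then, up to renaming and negating variables, $X_1,\dots,X_m$ is a tournament list in which every product has a private variable.
\end{lemma}

\begin{proof}
By Corollary \ref{Upper}(1), the one-block partition $ij$ has load $1$, so it is admissible. Hence every two products $X_i$ and $X_j$ have exactly one reversal variable.

Suppose that this variable also occurs in a third product $X_h$, say with the sign that it has in $X_i$. It is then the only reversal variable of $X_h$ and $X_j$ as well. The last block of $h|ij$ is idle, so only the one-block partition of $\{h,i,j\}$ can contribute to the load of $h|ij$. In that block both $\{i,j\}$ and $\{h,j\}$ are unlinked. Thus $\lambda(h|ij)\le1/2$, a contradiction.

So the reversal variable of $X_i$ and $X_j$ occurs in no other product, and we can call its factor in $X_i$ by the name $x_{ij}$. Every remaining variable occurs with only one sign. The list is therefore a tournament list, and all narrow partitions are admissible.

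Finally, suppose that $X_i$ has no private variable. Since $m\ge3$, the other indices have a narrow partition $\omega$ with a pair. No variable belongs to the last block of $\omega|i$. Hence $\langle\omega|i\rangle=\langle\omega\rangle$, contrary to Corollary \ref{Upper}(2).
\end{proof}

\section{A Large Independent Ancestor Set}

A large set $\ALL(f)$ does not by itself give a large table, because Feit's algorithm discards many products. In this section we construct a function with few primes for which factorially many products survive.

\subsection{The Pruned Table}\label{Rules}
We recall the construction in \cite[Sections 2--4]{Feit}, using the products themselves in place of their indices.

\begin{enumerate}
\item A prime is \emph{Essential} if it is not in the consensus closure of the other primes. A product is \emph{free} if it is in the consensus closure of the Essential primes.

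\item Each relationship $Z=U\circ V$ in $\ALL(f)$ with $Z$ non-free gives a row $(Z,U,V)$, which is written $(Z,U,0)$ when $V$ is free. For certain non-free primes $P$, there are also rows $(Z,P,0)$, where $Z$ is a non-free product in the closure of $P$ and the free products. It will not matter which primes these are. The non-free products in the last two places of a row are \emph{parents} of $Z$.

\item A row $(Z,U,V)$ with two non-free parents is \emph{useless}, and is deleted, if there is a row $(Z,U,0)$ or $(Z,V,0)$.

\item A product that is not a parent in any remaining row is \emph{inactive}, and is deleted with its rows. This is repeated as long as possible.

\item For a surviving product $Z$, the \emph{Ancestor Set} $\Anc(Z)$ consists of its parents, their parents, and so on. An Ancestor Set $A$ is \emph{Independent} if it properly contains no other. The rows whose products all lie in $A$ form the table $\triples(A)$.
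\end{enumerate}

The first round of the algorithm returns each Independent Ancestor Set $A$ with its table. We write $U\to Z$ if $U$ is a parent of $Z$ after step (3). A \emph{path} is a sequence of one or more such arrows.

\subsection{The Function and Its Primes}
Let $N\ge3$. Take the tournament variables on $N$ indices, and new variables $y_1,\dots,y_N$ and $u_1,\dots,u_4$. Put
\[
Y=y_1*\dots*y_N,\qquad L=G(1|2|\dots|N),\qquad H=u_1*u_2',
\]
and let $Y_i$ be $Y$ without the factor $y_i$. Let $f_N$ be the sum of the following $N+12$ products:
\begin{align*}
E_0&=Y*H,\\
E_i&=G_i*Y_i*H &&(1\le i\le N),\\
P_{ab}&=L*Y*u_a*u_b' &&(1\le a,b\le4,\ a\ne b,\ (a,b)\ne(1,2)).
\end{align*}
The purpose of $E_0$ is to keep the number of primes small, by absorbing every product derived from two or more of the $E_i$.

Each $P_{ab}$ is a consensus of two others:
\begin{gather}
P_{ab}=P_{ac}\circ P_{cb}\qquad\text{for }c\in\{3,4\}\setminus\{a,b\},\label{P1}\\
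P_{34}=P_{31}\circ P_{14},\qquad P_{43}=P_{41}\circ P_{13}.\label{P2}
\end{gather}

\begin{lemma}\label{Primes}
These $N+12$ products are the complete set of primes of $f_N$. The Essential primes are $E_0,\dots,E_N$. The $u$-factors of every free product are exactly $u_1$ and $u_2'$.
\end{lemma}

\begin{proof}
No listed product absorbs another. A consensus of two of them contains all of $Y$. If the reversal variable is a tournament variable, then one operand is an $E_i$, so $E_0$ absorbs the result. If it is a $u$-variable, then one operand contains $L$. The result is then $L*Y*u_a*u_b'$ for some $a\ne b$, which is listed or is absorbed by $E_0$. So Theorem \ref{Blake}(2) applies.

For $i\ge1$, every prime other than $E_i$ contains $y_i$, and so does everything derived from those primes. Hence $E_i$ is Essential. An assignment with $Y=H=1$ and $x_{12}=x_{23}=\dots=x_{N1}=1$ satisfies $E_0$ and no other prime, so $E_0$ is Essential. By \eqref{P1} and \eqref{P2}, no $P_{ab}$ is Essential. The last statement follows, since all Essential primes have the same $u$-factors.
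\end{proof}

\begin{lemma}\label{Useful}
Let $Z=U\circ V$ be a relationship between non-free products of $\ALL(f_N)$, with reversal variable $v$. Its row is not useless if either of the following holds.
\begin{enumerate}
\item For each value of $v$, some assignment with that value has $Z=1$ and $H=0$.
\item $Z$ has a $u$-factor that is in neither $U$ nor $H$, and a $u$-factor that is in neither $V$ nor $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
If there is a row $(Z,U,0)$, then $Z\in\Con(E_0,\dots,E_N,U)$. Hence $Z\le U+H$. This contradicts (1) when $v$ is given the value that makes $U$ false. Also, every $u$-factor of $Z$ is then a factor of $U$ or $H$, which contradicts (2). The same argument excludes $(Z,V,0)$.
\end{proof}

\subsection{Paths in the Table}

\begin{lemma}\label{From}
There is a path from $P_{34}$ to every non-free product of $\ALL(f_N)$, including $P_{34}$ itself.
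\end{lemma}

\begin{proof}
The rows \eqref{P1} satisfy Lemma \ref{Useful}(1), because $P_{ab}$ is not an implicant of $H$ and $u_c$ occurs in neither. The rows \eqref{P2} also satisfy it: take $u_1=u_2=0$ or $u_1=u_2=1$. So we have the paths
\begin{gather*}
P_{34}\to P_{14}\to P_{13},\qquad
P_{34}\to P_{24}\to P_{23}\to P_{21},\qquad
P_{34}\to P_{32}\to P_{42},\\
P_{34}\to P_{31}\to P_{41}\to P_{43},\qquad
P_{34}\to P_{31}\to P_{34}.
\end{gather*}
These reach all eleven non-free primes.

Let $Z$ be a non-free product that is not prime. Take the last step $Z=U\circ V$ of a derivation of least depth from the primes. Either its row remains after step (3), or a row $(Z,U,0)$ or $(Z,V,0)$ remains. In both cases $Z$ has a non-free parent with a derivation of smaller depth. Induction completes the proof.
\end{proof}

Let $\omega$ range over the $c_N$ narrow partitions of $\{1,\dots,N\}$ that have at least one pair. Put
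\[
F(\omega)=G(\omega)*Y*H,\qquad R(\omega)=F(\omega)*u_3 .
\]
Since $E_1,\dots,E_N$ is a tournament list, every $F(\omega)$ is free by the Tournament Lemma. The products $R(\omega)$ are distinct, and by Lemma \ref{Primes} none of them is free.

\begin{lemma}\label{To}
Every $R(\omega)$ belongs to $\ALL(f_N)$ and has a path to $P_{34}$.
\end{lemma}

\begin{proof}
Begin with $\omega_0=12|3|\dots|N$. We have $R(\omega_0)=P_{32}\circ E_2$, with reversal variable $x_{12}$. Put $Q=L*Y*u_1*u_3*u_4'$. Then
\[
Q=R(\omega_0)\circ P_{24},\qquad P_{34}=Q\circ P_{31}.
\]
The first row satisfies Lemma \ref{Useful}(2), by the factors $u_4'$ and $u_3$. The second satisfies Lemma \ref{Useful}(1), again by taking $u_1=u_2$. Hence $R(\omega_0)\to Q\to P_{34}$.

Next consider partitions with exactly one pair. Identities \eqref{left} and \eqref{right} give
\begin{equation}\label{slide}
\begin{aligned}
R(\sigma|i|jh|\tau)\circ F(\sigma|j|ih|\tau)&=R(\sigma|ij|h|\tau),\\
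R(\sigma|hi|j|\tau)\circ F(\sigma|hj|i|\tau)&=R(\sigma|h|ij|\tau).
\end{aligned}
\end{equation}
The second operand is free, so the corresponding rows are never useless. View a partition with one pair as a permutation with a mark on two adjacent places. The steps \eqref{slide} move the mark left or right and keep the permutation. Exchanging the two marked indices does not change the partition. Since adjacent exchanges generate all permutations, these steps lead from any such partition to any other. Thus all of these $R(\omega)$ are derived from $R(\omega_0)$, and all have paths back to it.

Finally, let $\omega$ have two or more pairs. Apply \eqref{merge} with an $R$ as the first operand and an $F$ as the second. By induction on the number of pairs, $R(\omega)\in\ALL(f_N)$. Now keep one pair of $\omega$ and split the others, to get a partition $\omega_1$ with one pair. Take any step $R(\omega_1)\circ F(\omega_2)=R(\omega_3)$ of the form \eqref{slide}. Its two operands agree on every variable that does not involve an index of the kept pair. In particular, the factors of $R(\omega_1)$ that are missing from $R(\omega)$ all occur in $F(\omega_2)$. Therefore $R(\omega)\circ F(\omega_2)=R(\omega_3)$. So $R(\omega)\to R(\omega_3)$, and $\omega_3$ has one pair.
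\end{proof}

\section{Summary of the Theorems}

The preceding lemmas combine to give the two main results.

\begin{theorem}[Closure Size Theorem]\label{ClosureThm}
Let $m\ge1$, and let $\kappa(m)$ be given by \eqref{kappa}.
\begin{enumerate}
\item If $f=X_1+\dots+X_m$, in any number of variables, then
\[
|\ALL(f)|\le|\Con(X_1,\dots,X_m)|\le\kappa(m).
\]
\item Both inequalities are equalities for $f=d_1*G_1+\dots+d_m*G_m$, where the $d_i$ are new variables.
\item For $m\ge3$, the second inequality is an equality if and only if, up to renaming and negating variables, $X_1,\dots,X_m$ is a tournament list in which every product has a private variable.
\item The growth of $\kappa(m)$ is given by \eqref{growth}.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (1)--(3) follow from Lemma \ref{AllLemma}, Corollaries \ref{Upper} and \ref{Lower}, and Lemma \ref{Equality}.

For (4), let $k!\,t_k$ be the number of narrow partitions of a $k$-element set, so that $c_k=k!\,(t_k-1)$. Removing the first block gives $t_k=t_{k-1}+t_{k-2}/2$, with $t_0=t_1=1$. Hence $t_k=(\beta^{k+1}-(1-\beta)^{k+1})/\sqrt3$, and
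\[
\kappa(m)=m+m!\sum_{j=0}^m\frac{t_{m-j}-1}{j!}
\sim\frac{m!\,\beta^{m+1}}{\sqrt3}\sum_{j\ge0}\frac{\beta^{-j}}{j!}.\qedhere
\]
\end{proof}

\begin{theorem}[Table Size Theorem]\label{TableThm}
For every $p\ge15$ there is a function of $O(p^2)$ variables with exactly $p$ primes whose table, pruned as in Section \ref{Rules}, has an Independent Ancestor Set $A$ with the following properties.
\begin{enumerate}
\item $A$ contains at most $11$ primes.
\item $A$ contains at least $c_{p-12}$ products, and $\triples(A)$ has at least $c_{p-12}$ rows.
\end{enumerate}
Moreover $c_{p-12}=\Omega(\kappa(p)/p^{12})$, while no Ancestor Set of a function with $p$ primes has more than $\kappa(p)$ products.
\end{theorem}

\begin{proof}
Take $f_N$ with $N=p-12$. If $U\to Z$, then $U$ cannot become inactive while $Z$ remains. So every product on a cycle survives step (4), and so does every product with a path to a survivor. By Lemma \ref{From}, $P_{34}$ survives, and $A=\Anc(P_{34})$ is contained in every Ancestor Set. Hence $A$ is Independent.

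The only non-free primes are the eleven $P_{ab}$. By Lemma \ref{To}, $A$ contains all $c_N$ products $R(\omega)$. Each of them is the first entry of a surviving row, and the parents in that row lie in $A$. This proves (1) and (2).

The last sentence follows from $c_k\sim k!\,\beta^{k+1}/\sqrt3$ and from Theorem \ref{ClosureThm} applied to the sum of the $p$ primes.
\end{proof}

For comparison, here is the exhaustive search mentioned in the Introduction. To test whether a sum of at most $p$ products is identically $1$, repeatedly drop the products that contain a variable occurring with only one sign. Then branch on a remaining variable. Each branch loses a product, so there are at most $2^p$ leaves. With $p$ such tests we can decide whether a given set of primes sums to $f$, and there are $2^p$ sets to try.

Theorem \ref{TableThm} has two limitations. It concerns the tables as they are defined in \cite{Feit}, and it does not rule out smaller tables of another kind, such as tables that omit products absorbed by an Essential prime. Also, it is nearly sharp only for the number of products. For the maximum number of rows we have just the bounds $c_{p-12}$ and $O(\kappa(p)^2)$, which show that this maximum is $2^{\Theta(p\log p)}$.

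\section{Products with Few Factors}

The extremal products have at least $m$ factors each. This section determines the largest closure of shorter products up to a factor $2^{O(m)}$.

A set of assignments \emph{shatters} a set $W$ of variables if it realizes every assignment to $W$. The Sauer--Shelah Lemma \cite{Sauer} states that a set of assignments to $n$ variables that shatters no set of more than $d$ variables has at most $\sum_{j\le d}\binom nj$ members. We use it in the standard way to count subcubes.

\begin{theorem}[Short Product Theorem]\label{ShortThm}
Let $m$ and $w$ be positive integers.
\begin{enumerate}
\item If $X_1,\dots,X_m$ involve at most $wm$ variables, and in particular if each has at most $w$ factors, then $|\Con(X_1,\dots,X_m)|\le(4ew)^m$.
\item If $5\le w\le m$, there is a sum $f$ of $m$ products, each with at most $w$ factors, such that $|\ALL(f)|\ge(w/12)^m$.
\end{enumerate}
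\end{theorem}

\begin{proof}
(1) Fix $S$, and let $\Phi$ be the set of assignments to $\Var(S)$ that fit $S$. Suppose that $\Phi$ shatters $W$. With respect to the list $X_1^W,\dots,X_m^W$, every assignment then fits $S$. Apply the Ordered Partition Theorem to this list and the empty product. It gives an admissible partition in which every variable of $W$ is mixed. Hence $|W|\le m$.

Now fix $J\subseteq\Var(S)$. Regard the products that have support $S$ and variable set $\Var(S)\setminus J$ as assignments to those variables. If they shatter $W$, then $\Phi$ shatters $J\cup W$, by the Restriction Lemma. So their number is at most the number of sets $W\subseteq\Var(S)\setminus J$ with $|J|+|W|\le m$. Summing over $J$, the number of products with support $S$ is at most
\[
\sum_{j\le m}\binom{wm}{j}2^j\le2^m(ew)^m .
\]
There are fewer than $2^m$ choices of $S$.

(2) Put $k=\lfloor(w-1)/2\rfloor$, so that $k\ge2$ and $k\ge w/3$. Divide the $m$ indices into $r=\lfloor m/k\rfloor$ groups, with sizes $k_1,\dots,k_r$ between $k$ and $2k-1$. Give each group its own tournament variables. For an index $i$ in group $t$, let
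\[
X_i=G_i*d_i*z_{t-1}'*z_t ,
\]
where $G_i$ is formed within the group, the $d_i$ and $z_t$ are new variables, and the factors $z_0'$ and $z_r$ are omitted. Each product has at most $2k+1\le w$ factors.

By the Tournament Lemma, group $t$ yields $c_{k_t}\ge k_t!/2$ products, with distinct tournament factors, whose support is the whole group. Choose one from each group, and take consensus successively on $z_1,\dots,z_{r-1}$. Different choices give different results. Since $r\le m/2$, the size of the closure is at least
\[
\prod_{t=1}^r\frac{k_t!}{2}\ge2^{-m/2}\Bigl(\frac ke\Bigr)^m\ge\Bigl(\frac{w}{12}\Bigr)^m .
\]
The variables $d_i$ are private, so by Lemma \ref{AllLemma} this closure is $\ALL(X_1+\dots+X_m)$.
\end{proof}

\end{document}
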